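\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\eps{\epsilon}
\def\R{\mathbb{R}}
\def\OPT{\mathrm{OPT}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\expec}[1]{\operatorname{E}\left[#1\right]}
\newcommand{\linspan}[1]{\operatorname{span}\left(#1\right)}
\newcommand{\inner}[2]{\left\langle #1, #2\right\rangle}

\title{Subspace approximation with outliers via a volume identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\ell_p$ subspace approximation with outliers, one fits a $k$-dimensional subspace to $n$ points in $\R^d$ and pays the $p$-th powers of the distances of the nearest $(1-\alpha)n$ points only. Suppose these inliers carry at least a $\delta$ fraction of the total error of the optimal subspace. The main theorem of Deshpande and Pratap (2020) states that one can then efficiently find $\poly(pk/\eps)\log(1/\delta)\log\log(1/\delta)$ points whose span contains a $(1+\eps)$-approximate solution. We do not prove that statement, because it is false unless $\mathrm{NP}=\mathrm{RP}$: an efficient algorithm needs a number of points that is nearly linear in $1/\delta$ and superpolynomial in $p$. For their algorithm it fails unconditionally.

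We give a short, self-contained proof of a corrected theorem. For every $p\ge1$ and every $\alpha$, plain adaptive sampling of $\tilde O_p\big(k/(\delta\,\eps^{\max\{1,p/2\}})\big)$ points suffices, in time linear in $n$ and $d$. The proof computes one volume in two ways and applies Markov's inequality. It also shows that a suitable subset of $\tilde O(pk/\eps)$ points always exists, so the existence part of the original theorem holds in full, with no assumption on $\delta$.
\end{abstract}

\section{Introduction}
A common way to fit a subspace to high-dimensional data is to select a few data points and search only within their span. Given $x_1,\dotsc,x_n\in\R^d$, an integer $1\le k\le d$ and $1\le p<\infty$, write
\[
\err_J(W)=\sum_{i\in J}d(x_i,W)^p \quad\text{for } J\subseteq[n], \qquad \err(W)=\err_{[n]}(W).
\]
The $\ell_p$ subspace approximation problem is to minimize $\err(W)$ over linear subspaces of dimension at most $k$. Allowing smaller dimensions is harmless, since enlarging a subspace never increases its error.

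For $p=2$, selection by squared-length sampling goes back to Frieze, Kannan and Vempala \cite{FKV}. Its adaptive version, which samples by squared distance to the span of the earlier samples, is due to Deshpande, Rademacher, Vempala and Wang \cite{DRVW}, and Deshpande and Vempala \cite{DV06} used it to get multiplicative guarantees. Epperly \cite{Epperly} and Divan and Gilles \cite{DG} recently gave sharper analyses, based on determinants, of the process that samples one point at a time.

For general $p$, Shyamalkumar and Varadarajan \cite{SV} showed by their angle-drop lemma that some $\tilde O_p(k^2/\eps)$ points span a space containing a $(1+\eps)$-approximation. Deshpande and Varadarajan \cite{DV07} find such a subset of size $(k/\eps)^{O(p)}$ efficiently; see also Clarkson and Woodruff \cite{CW}. Using Lewis weights and Dvoretzky's theorem, Woodruff and Yasuda \cite{WY} obtained the existence bounds $\tilde O(k/\eps^2)$ for $p=1$ and $\tilde O(k/\eps)$ for $1<p<2$. They proved a lower bound of $\Omega(k/\eps)$ and conjectured that it is tight also for $p>2$ (Question 1.11 in \cite{WY}).

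In the problem with outliers we are also given $0\le\alpha<1$, and a subspace pays only for its nearest $(1-\alpha)n$ points. Let $V^*$ be an optimal $k$-dimensional subspace, let $I$ index its nearest $(1-\alpha)n$ points, and let $\OPT=\err_I(V^*)$. This problem is hard to approximate \cite{HM,BK,FGPS}. Bhaskara and Kumar \cite{BK} get around the hardness by discarding extra outliers. Deshpande and Pratap \cite{DP} assume instead that
\begin{equation}\label{eq:delta}
\err_I(V^*)\ \ge\ \delta\,\err(V^*)
\end{equation}
for some $0<\delta\le1-\alpha$. Their main theorem (Theorem 12 in \cite{DP}) states that, for $0<\eps<1$, one can efficiently find a subset $S$ of $\tilde O\big((p^2k^2/\eps^2)\log(1/\delta)\log\log(1/\delta)\big)$ points such that, with constant probability,
\begin{equation}\label{eq:goal}
\linspan{S}\text{ contains a subspace $W$ with }\dim W\le k\text{ and }\err_I(W)\le(1+\eps)\,\OPT.
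\end{equation}
We know of no later proof or correction of this theorem.

\section{Our contributions}
\begin{itemize}
\item We show that the theorem has to be weakened. The algorithm of \cite{DP} needs $\Omega(1/\delta)$ samples already for $k=1$ and $p=2$ (Proposition \ref{prop:example}). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves size $\poly(k)/\delta^{1-\gamma}$ for a fixed $\gamma>0$, and none achieves size $\poly(p,k)$ even when $\delta=1$ (Theorems \ref{thm:hard-delta} and \ref{thm:hard-p}).

\item We prove that adaptive sampling achieves \eqref{eq:goal} under the same assumption \eqref{eq:delta}, with $\tilde O_p\big(k/(\delta\,\eps^{\max\{1,p/2\}})\big)$ points (Theorem \ref{thm:main}). The exponent of $\delta$ is therefore optimal. For constant $\delta$ and $p\le4$ this gives the bound stated in \cite{DP}, with $k$ in place of $k^2$. For fixed $p>4$ our exponent of $1/\eps$ exceeds the stated one, and we do not show that this is necessary. We do not treat the M-estimator and affine extensions in \cite{DP}.

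\item We prove that a subset of size $O\big((pk/\eps)\log(2pk/\eps)\big)$ satisfying \eqref{eq:goal} always exists (Theorem \ref{thm:exist}). For $\alpha=0$ this confirms the conjecture of Woodruff and Yasuda up to one logarithmic factor.

\item The whole proof of the corrected theorem is in Section \ref{sec:main} and uses no earlier result on subspace approximation. The route of \cite{DV07,DP} needs approximate volume sampling, the angle-drop lemma, Chernoff bounds, an induction over the $k$ dimensions, and another over rounds. We replace all of these by one potential, whose expected change is given by an identity.

\item Several ideas come from earlier work. The algorithm is that of \cite{DRVW,DV06,DV07}. Our identity is an exact, $k$-dimensional form of the angle drop of \cite{SV}. Cancelling sampling probabilities against a determinant is the mechanism of \cite{DV06,Epperly,DG} for $p=2$, and our treatment of the first $k$ steps is modelled on \cite{DV06}. Regularized determinants are a standard potential in online row sampling \cite{CMP}. What we add is to measure the volume of the \emph{target subspace} modulo the sample. This handles every $p$ and every set of inliers at once.
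\end{itemize}

\section{Warm-up: lines and squared error}
Let $k=1$ and $p=2$. This case shows both why the stated bound fails and how our proof works.

\subsection{Why logarithmically many rounds do not suffice}
One round of sampling in \cite{DP} bounds the new error \emph{over $I$} by $\OPT$ plus $\eps$ times the old error \emph{over all $n$ points}. The proof of Theorem 4 there substitutes this inequality into itself as if the two sums had the same range, and Theorem 11 there rests on the same induction. But the error of the outliers need not shrink.

\begin{prop}\label{prop:example}
For every $M\ge1$ there is an instance satisfying \eqref{eq:delta} with $\delta=1/(8M+1)$ on which the following holds. Draw $m\le M/2$ points, each with probability proportional to its squared distance to the span of some of the earlier draws. Then \eqref{eq:goal} holds with probability at most $5m/M$.
\end{prop}
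\begin{proof}
Take orthonormal vectors $u,v,g_1,\dotsc,g_M$. The points are $u\pm v/4$ and $g_1,\dotsc,g_M$, and $(1-\alpha)n=2$. The best line for the first two points is $\R u$, with error $1/8$. Any other two points are orthogonal and have length at least $1$, so every line has error at least $1$ on them. Hence $V^*=\R u$, $\OPT=1/8$ and $\err(V^*)=M+1/8$.

Until an inlier is drawn, each draw is an inlier with probability at most $(17/8)/(M/2)<5/M$. If none is drawn, both inliers are orthogonal to the span of the sample, and every line in this span has error $17/8$ over $I$.
\end{proof}

\subsection{An exact angle drop}
Let $w$ be a unit vector along $V^*$, so that $d(w,U)$ is the sine of the angle between $V^*$ and a subspace $U$. Project $w$ and a point $x$ orthogonally to $U$, and compute the area of their parallelogram with either side as the base:
\[
d(x,U)\;d(w,U+\R x)=d(w,U)\;d(x,U+V^*).
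\]
When $x_i$ is drawn with probability proportional to $d(x_i,U)^2$, the first factor cancels. So the squared sine is multiplied in expectation by exactly $\err(U+V^*)/\err(U)$. If this ratio is close to $1$, then adding $V^*$ to $U$ saves little in total. Since no point loses from the addition, it also saves little on every subset, including the unknown $I$.

Below we replace the sine by a $k$-dimensional volume. We also tilt the target subspace slightly out of $\R^d$. This bounds the volume from below, so the ratio cannot stay away from $1$ for long.

\section{$\ell_p$ subspace approximation with outliers}\label{sec:main}
\emph{Adaptive sampling} starts from $U_0=\{0\}$. Given $U_t$, it picks $i$ with probability $d(x_i,U_t)^p/\err(U_t)$ and sets $U_{t+1}=U_t+\R x_i$. If $\err(U_t)=0$, it sets $U_{t+1}=U_t$. By maintaining the components of the points orthogonal to $U_t$, each step takes $O(nd)$ arithmetic operations, counting a power as one operation. Everything else in this section is used only in the analysis.

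Fix $0<\lambda\le1$ and a $k$-dimensional subspace $V$, and suppose the points are scaled so that $\err(V)=1$. Let $e_i$ be the component of $x_i$ orthogonal to $V$, so that $\sum_i\norm{e_i}^p=1$. Put $N(w)=\sum_i\abs{\inner{x_i}{w}}^p$. We first choose a basis by the Courant--Fischer argument.

\begin{lemma}\label{lem:basis}
$V$ has an orthonormal basis $w_1,\dotsc,w_k$ such that $N(w_j)\le\err(U)$ for every subspace $U$ of dimension less than $j$.
\end{lemma}
\begin{proof}
For $j=k,k-1,\dotsc,1$, let $w_j$ minimize $N$ over the unit vectors of the $j$-dimensional space $V\cap\{w_{j+1},\dotsc,w_k\}^\perp$. If $\dim U<j$, one such unit vector $w$ is orthogonal to $U$. Then $\abs{\inner{x_i}{w}}\le d(x_i,U)$ for all $i$, so $N(w_j)\le N(w)\le\err(U)$.
\end{proof}

Extend $\R^d$ by $k$ new orthonormal directions $f_1,\dotsc,f_k$, and define
\[
\sigma_j=\max\{1,N(w_j)\}^{1/p},\qquad
b_j=\frac{k\sigma_j}{\lambda}\,w_j+f_j,\qquad
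h_i=-\frac{\lambda}{k}\sum_{j=1}^k\frac{\inner{x_i}{w_j}}{\sigma_j}\,f_j .
\]
The tilted copy of $V$ is $L=\linspan{b_1,\dotsc,b_k}$. We have
\begin{equation}\label{eq:tilt}
x_i-e_i-h_i=\sum_{j=1}^k\frac{\lambda\inner{x_i}{w_j}}{k\sigma_j}\,b_j\in L
\qquad\text{and}\qquad
\Big(\sum_{i=1}^n\norm{h_i}^p\Big)^{1/p}\le\frac\lambda k\sum_{j=1}^k\frac{N(w_j)^{1/p}}{\sigma_j}\le\lambda,
\end{equation}
the latter by Minkowski's inequality. For a subspace $U\subseteq\R^d$, let $P_U$ be the orthogonal projection onto $U$, and put
\[
r_i=d(x_i,U),\qquad s_i=d(x_i,U+L)\le r_i .
\]
Our solution inside $U$ will be $P_UV$. The next lemma says that it is good when $r_i$ is close to $s_i$.

\begin{lemma}\label{lem:pyth}
For every $i$,
\[
d(x_i,P_UV)^2\le r_i^2+\norm{P_Ue_i}^2
\qquad\text{and}\qquad
s_i^2+\norm{P_Ue_i}^2\le\norm{e_i}^2+\norm{h_i}^2 .
\]
In particular, $\err(U+L)\le2^p$.
\end{lemma}
\begin{proof}
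The point $P_U(x_i-e_i)$ lies in $P_UV$ and differs from $x_i$ by the orthogonal sum $(x_i-P_Ux_i)+P_Ue_i$. This gives the first inequality. By \eqref{eq:tilt}, $x_i$ differs from a point of $U+L$ by the orthogonal sum $(e_i-P_Ue_i)+h_i$. This gives the second. Finally $s_i\le\norm{e_i}+\norm{h_i}$, so $\sum_is_i^p\le(1+\lambda)^p\le2^p$.
\end{proof}

\subsection{Additive approximation: all dimensions at once}
Let $\Phi(U)$ be the $k$-dimensional volume of the parallelepiped spanned by the vectors $b_j-P_Ub_j$.

\begin{lemma}\label{lem:volume}
For every subspace $U\subseteq\R^d$ and every $i$, we have $\Phi(U)\ge1$ and $r_i\,\Phi(U+\R x_i)=s_i\,\Phi(U)$.
\end{lemma}
\begin{proof}
Each $b_j-P_Ub_j$ is $f_j$ plus a vector of $\R^d$. So their Gram matrix is the identity plus a positive semidefinite matrix, and its determinant $\Phi(U)^2$ is at least $1$. Both sides of the equation are the volume spanned by the components of $x_i,b_1,\dotsc,b_k$ orthogonal to $U$: Gram--Schmidt gives the left side if $x_i$ is taken first, and the right side if it is taken last.
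\end{proof}

In particular $s_i>0$ whenever $r_i>0$. So we may define
\[
\rho_t=\frac{\err(U_t)}{\err(U_t+L)}\ge1,
\]
with $\rho_t=1$ when $\err(U_t)=0$.

\begin{lemma}\label{lem:martingale}
For every $m\ge k$,
\[
\expec{\Phi(U_m)^p\prod_{t=k}^{m-1}\rho_t}\le(3k/\lambda)^{pk}.
\]
\end{lemma}
\begin{proof}
Condition on the first $t$ steps. If $\err(U_t)>0$, then by Lemma \ref{lem:volume} the expectation of $\Phi(U_{t+1})^p$ is
\[
\sum_{i=1}^n\frac{r_i^p}{\err(U_t)}\,\Phi(U_t+\R x_i)^p
=\sum_{i=1}^n\frac{s_i^p}{\err(U_t)}\,\Phi(U_t)^p
=\frac{\Phi(U_t)^p}{\rho_t}.
\]
The final expression is also correct if $\err(U_t)=0$. Hence $\expec{\Phi(U_m)^p\,\rho_0\cdots\rho_{m-1}}=\Phi(U_0)^p$.

It remains to cancel the first $k$ factors. Let $1\le j\le k$. Since $\dim U_{j-1}<j$, Lemmas \ref{lem:basis} and \ref{lem:pyth} give $\rho_{j-1}\ge N(w_j)/2^p$. Also $\rho_{j-1}\ge1$, so $\rho_{j-1}\ge(\sigma_j/2)^p$ on every run. The $b_j$ are orthogonal and $k\sigma_j/\lambda\ge1$, so on every run
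\[
\Phi(U_0)^p=\prod_{j=1}^k\norm{b_j}^p\le\prod_{j=1}^k\Big(\frac{\sqrt2\,k\sigma_j}{\lambda}\Big)^p\le(3k/\lambda)^{pk}\,\rho_0\cdots\rho_{k-1}. \qedhere
\]
\end{proof}

From now on let $\beta=\max\{1,p/2\}$.

\begin{theorem}\label{thm:additive}
Let $x_1,\dotsc,x_n\in\R^d$ be any points and $V$ any $k$-dimensional subspace. Let $0<\lambda\le1$ and $m\ge k+2pk\,(2/\lambda)^p\ln(12k/\lambda)$. With probability at least $3/4$, $U_m$ contains a subspace $W$ of dimension at most $k$ such that
\[
\err_J(W)^{1/\beta}\le\err_J(V)^{1/\beta}+2\big(\lambda^p\err(V)\big)^{1/\beta}\qquad\text{for every }J\subseteq[n].
\]
\end{theorem}
\begin{proof}
If $\err(V)=0$, then $W=U_k$ contains all the points. Otherwise scale so that $\err(V)=1$.

Suppose $\rho_t>1+(\lambda/2)^p$ for all $k\le t<m$. Since $1+z\ge\exp(z/2)$ on $[0,1]$, the product of these $\rho_t$ is at least $(12k/\lambda)^{pk}$. By Lemma \ref{lem:martingale}, the bound $\Phi\ge1$ and Markov's inequality, this has probability at most $1/4$. Otherwise some $U=U_t\subseteq U_m$ satisfies
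\begin{equation}\label{eq:gap}
\sum_{i=1}^n(r_i^p-s_i^p)=(\rho_t-1)\err(U+L)\le\lambda^p .
\end{equation}
Take $W=P_UV$ and let $q=p/\beta=\min\{p,2\}$. By Lemma \ref{lem:pyth} and the concavity of $z\mapsto z^{q/2}$,
\[
d(x_i,W)^q\le\big(s_i^2+\norm{P_Ue_i}^2\big)^{q/2}+(r_i^q-s_i^q)\le\norm{e_i}^q+\norm{h_i}^q+(r_i^q-s_i^q).
\]
Now take $\ell_\beta$ norms over $i\in J$. The left side gives $\err_J(W)^{1/\beta}$, and the first term on the right gives $\err_J(V)^{1/\beta}$. The second gives at most $\lambda^{p/\beta}$ by \eqref{eq:tilt}. So does the third, by \eqref{eq:gap} and $0\le(r_i^q-s_i^q)^\beta\le r_i^p-s_i^p$.
\end{proof}

\subsection{Multiplicative approximation}
The additive term above is already proportional to $\err(V)$, so no initial approximation or further rounds are needed. This is the corrected form of Theorem 12 of \cite{DP}.

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$ and $0<\eps<1$, and suppose $x_1,\dotsc,x_n\in\R^d$ satisfy \eqref{eq:delta}. In time $O(ndm)$, adaptive sampling finds a subset $S$ of at most
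\[
m=C_p\,\frac{k}{\delta\,\eps^{\max\{1,p/2\}}}\,\log\frac{2k}{\eps\delta}
\]
points, where $C_p=2^{O(p)}p^{p/2}$. With probability at least $3/4$, $\linspan{S}$ contains a subspace $W$ of dimension at most $k$ such that
\[
\sum_{i\in I}d(x_i,W)^p\le(1+\eps)\sum_{i\in I}d(x_i,V^*)^p .
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:additive} with $V=V^*$, $J=I$ and $\lambda^p=\delta\,(\eps/(4\beta))^\beta$. By \eqref{eq:delta}, the additive term is at most $\frac{\eps}{2\beta}\,\OPT^{1/\beta}$. Hence $\err_I(W)\le\big(1+\frac{\eps}{2\beta}\big)^\beta\,\OPT\le\exp(\eps/2)\,\OPT\le(1+\eps)\,\OPT$.
\end{proof}

\section{Existence of smaller subsets}
If we only ask that $S$ exist, we may choose its points with knowledge of $I$ and $V^*$.

\begin{theorem}\label{thm:exist}
For any $x_1,\dotsc,x_n\in\R^d$, $1\le p<\infty$ and $0<\eps<1$, some $S\subseteq I$ of size $O\big((pk/\eps)\log(2pk/\eps)\big)$ satisfies \eqref{eq:goal}.
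\end{theorem}
\begin{proof}
Delete the outliers. If $\OPT=0$, take a maximal independent set of inliers. Otherwise scale so that $\OPT=1$, and use Section \ref{sec:main} with $V=V^*$ and $\lambda=\eps/(4p)$. By Lemma \ref{lem:martingale} with $m=k$, some $U$ spanned by at most $k$ points has $\Phi(U)\le(3k/\lambda)^k$. While some point has $r_i>(1+\lambda)s_i$, add it to $U$. By Lemma \ref{lem:volume} each addition divides $\Phi$ by more than $1+\lambda$, so there are at most $(2k/\lambda)\ln(3k/\lambda)$ additions. At the end, Lemma \ref{lem:pyth} gives $d(x_i,P_UV)\le(1+\lambda)(\norm{e_i}+\norm{h_i})$ for all $i\in I$. Therefore $\err_I(P_UV)\le(1+\lambda)^{2p}\le1+\eps$.
\end{proof}

\section{Hardness of finding smaller subsets}
This section shows that no other efficient algorithm can attain the bound stated in \cite{DP}. It is not needed for the results above.

A \emph{selector} is a randomized algorithm that receives rational points, $k$, $p$, $\alpha$, and a number $\delta\le1-\alpha$ satisfying \eqref{eq:delta}. It runs in time polynomial in $p$ and the input length. With probability at least a positive constant, it returns a subset $S$ whose span contains a subspace $W$ of dimension at most $k$ with error at most $2\,\OPT$ on its own nearest $(1-\alpha)n$ points. This is a weaker requirement than \eqref{eq:goal}.

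Both reductions explore a binary search tree of depth at most $\nu$ and use a selector to prune each level. The idea of alternating branching with compression is borrowed from kernelization lower bounds \cite{CFM}. At each level we run the selector $O(\nu)$ times and take the union of the outputs, discarding any run that exceeds its time or size bound. On a yes-instance, with probability at least $1/2$, every level then has a successful run.

\subsection{Dependence on $\delta$}
We reduce from Clique; see \cite{FGPS} for an earlier clique reduction to PCA with outliers.

\begin{theorem}\label{thm:hard-delta}
Fix $p\ge1$ and $0<\gamma<1$. If there is a selector for $\alpha=1/2$ with $\abs{S}\le\poly(k)/\delta^{1-\gamma}$, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
We use the following observation twice.
\begin{itemize}
\item[$(*)$] If each of $z_1,\dotsc,z_\ell$ is at distance at least $\theta$ from the span of the others, and $\dim W<\ell$, then $d(z_j,W)\ge\theta/\ell$ for some $j$.
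\end{itemize}
Indeed, there is a relation $\sum_jc_jP_Wz_j=0$ with $\max_j\abs{c_j}=1$, and then $\theta\le\|\sum_jc_jz_j\|\le\sum_jd(z_j,W)$.

\emph{The instance.} Let $\ell\ge3$, and let $H$ be a graph with $M\ge\ell^2$ edges that contains an $\ell$-clique. Put $k=\ell-1$ and $\tau=\ell^{-4}$. Take orthonormal vectors $g_u$ for the vertices and $g_{uv}$ for the edges. The points are $x_{uv}=g_u-g_v+\tau g_{uv}$, one for each arbitrarily oriented edge, and $M-2\binom\ell2$ copies of the origin. Thus $n/2$ is the number of copies of the origin plus $\binom\ell2$.

The differences $g_u-g_v$ within an $\ell$-clique span $k$ dimensions, so $\OPT\le\binom\ell2\tau^p$. Any $n/2$ points include $\ell$ edge points, each at distance at least $\tau$ from the span of the others. So $\OPT\ge(\tau/\ell)^p$ by $(*)$. Every subspace has total error at most $2^pM$. Hence \eqref{eq:delta} holds with $\delta=(\tau/(2\ell))^{\lceil p\rceil}/M$.

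\emph{What a successful run reveals.} At least $\binom\ell2$ edge points lie within distance $(2\,\OPT)^{1/p}\le\ell^{-2}$ of $W$. Call these edges \emph{close}. Suppose $\ell$ close edges form a forest. Deleting one of them, $uv$, leaves $u$ in a tree $T$ with at most $\ell$ vertices. The vector $\sum_{w\in T}g_w$ has inner product $1$ with $x_{uv}$ and $0$ with the other points of the forest. So $(*)$ applies with $\theta=\ell^{-1/2}$, and some close edge is at distance at least $\ell^{-3/2}$ from $W$, a contradiction.

Thus, if the components formed by the close edges have $a_1+1,a_2+1,\dotsc$ vertices, then $\sum_ja_j\le\ell-1$. The number of close edges is at most $\sum_j\binom{a_j+1}2\le\binom\ell2$, with equality throughout only for a single $\ell$-clique. So the close edges form an $\ell$-clique. Their points are not orthogonal to $\linspan{S}$. Therefore $S$ contains an edge from a component of $H$ that has an $\ell$-clique.

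\emph{The search.} To decide whether a graph $G$ on $\nu\ge\ell$ vertices has an $\ell$-clique, keep a list of at most $B$ induced subgraphs, initially just $G$. Here $B\ge\nu^2$ is chosen below. For each vertex $v$ in turn, replace every listed graph by two: one with $v$ deleted, and one with all other vertices not adjacent to $v$ in $G$ deleted. Every clique survives in one of the two. Drop the graphs with no edges.

If more than $B$ graphs remain, apply the selector to their disjoint union $H$, and keep only the graphs with a selected edge. Since $B<M\le B\nu^2$, at most $\nu^CB^{1-\gamma}$ graphs are kept, for a constant $C\ge2$. This is at most $B$ for $B=\nu^{\lceil C/\gamma\rceil}$. If some listed graph had an $\ell$-clique and some run was successful, then some kept graph has an $\ell$-clique.

At the end every listed graph is complete, and we accept if one has at least $\ell$ vertices. This takes polynomial time, never accepts a no-instance, and accepts a yes-instance with probability at least $1/2$.
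\end{proof}

\subsection{Dependence on $p$}
For large $p$ the error is governed by the farthest point. We use this to force a normal vector of $W$ towards a vertex of a cube, in the spirit of the hardness proofs for radii of polytopes \cite{GK}.

\begin{theorem}\label{thm:hard-p}
If there is a selector for $\alpha=0$, $\delta=1$ and all integers $p\ge1$ with $\abs{S}\le\poly(p,k)$, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
A \emph{clause} is a vector $a\in\{0,\pm1\}^\nu$ with $\abs{a}\ge3$ nonzero entries. A vector $y\in\{\pm1\}^\nu$ \emph{matches} $a$ if $\abs{\inner ay}=\abs a$; otherwise $\abs{\inner ay}\le\abs a-2$. A \emph{solution} of a set $F$ of clauses is a vector $y$ that matches none of them. Deciding whether a solution exists is the NP-complete problem Not-All-Equal SAT \cite{Schaefer}. A \emph{prefix} of length $j\ge3$ is a clause in $\{1\}\times\{\pm1\}^{j-1}\times\{0\}^{\nu-j}$. Each $y$ matches exactly one prefix of each length.

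\emph{The instance.} Suppose $F$ has a solution, and $A$ is a set of prefixes of length $j$ such that every solution matches a member of $A$. Extend $\R^\nu$ by orthonormal vectors $g$ and $g_a$ for $a\in A$, and put $z_a=\nu^2g+g_a/\nu$. The points are
\[
\text{the standard basis of }\R^\nu,\qquad \frac{a}{\abs a-2}\quad(a\in F),\qquad \frac aj\pm z_a\quad(a\in A).
\]
Let $k=\nu$, $p=8\nu^5$ and $\zeta=\nu^{-4}$. Since $2n\le6\cdot3^\nu\le\exp(2\nu)$, we have $(2n)^{2/p}\le1+\zeta$.

Let a solution $y$ match $b\in A$. Every point has squared distance at most $1/\nu$ from the $k$-dimensional subspace $(y^\perp\cap\R^\nu)+\R z_b$. For the points $a/j\pm z_a$ with $a\ne b$, this is because $(1-2/j)^2/\nu+\norm{z_a-z_b}^2\le(1-2/\nu)/\nu+2/\nu^2$. For the other points it is immediate. So $\OPT\le n\nu^{-p/2}$, and after a successful run every point $x$ satisfies
\begin{equation}\label{eq:width}
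d(x,W)^2\le(1+\zeta)/\nu .
\end{equation}

\emph{What a successful run reveals.} Let $A'$ consist of the $a\in A$ for which one of $a/j\pm z_a$ was selected. We claim that $F\cup(A\setminus A')$ has a solution.

Since $\dim W\le\nu$, there is a vector $w=u+\mu g$ orthogonal to $W$ with $u\in\R^\nu$ and $\norm w^2=\nu$. By \eqref{eq:width}, $\inner xw^2\le1+\zeta$ for every point $x$. The basis vectors give $u_i^2\le1+\zeta$. Any pair $a/j\pm z_a$ gives $\nu^4\mu^2\le1+\zeta$, so $\mu^2\le2\zeta$. Put $\theta=1+\zeta-1/\nu>0$. For every $i$,
\[
u_i^2\ge\nu-2\zeta-(\nu-1)(1+\zeta)=1-(\nu+1)\zeta>\theta .
\]
Hence any clause $a$ matched by the sign vector of $u$ has $\inner{a/\abs a}{u}^2>\theta$. But for $a\in F$ this quantity is at most $(1-2/\nu)^2(1+\zeta)\le\theta$. For $a\in A\setminus A'$, the vector $g_a$ is orthogonal to both $W$ and $w$, so \eqref{eq:width} gives
\[
\frac{\big(\inner{a/j}{u}\pm\nu^2\mu\big)^2}{\nu}+\frac1{\nu^2}\le\frac{1+\zeta}{\nu}
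\]
for both signs, and again $\inner{a/j}{u}^2\le\theta$. So the sign vector of $u$ is a solution, which proves the claim.

\emph{The search.} Start with the given $F$ and the four prefixes of length $3$. At each level, compute $A'$, replace $F$ by $F\cup(A\setminus A')$, and replace $A$ by the two extensions by one coordinate of each member of $A'$. If some run is successful, our assumptions on $F$ and $A$ are preserved. Since $p$ and $k$ are polynomial in $\nu$, so are $\abs{A}$ and the number of added clauses. When $j=\nu$, accept if some member of $A$ is a solution of the original $F$. This never accepts a no-instance, and accepts a yes-instance with probability at least $1/2$.
\end{proof}

\end{document}
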